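# Recovering Binary Leaf Evidence from One Exact Posterior in Randomly Perturbed Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference turns evidence into a posterior probability. We study the reverse problem: given a Bayesian network and the exact posterior of one hypothesis, find the evidence. This is NP-complete already for naive Bayes classifiers. We show that for binary evidence nodes without children, an arbitrarily small random perturbation makes it about as easy as inference itself.

Consider a network with $N$ nodes, of which $n$ are such evidence nodes. The graph and the state spaces of the other nodes are arbitrary. Suppose the parameters are binary or decimal fractions of a common length, whose last $8n^2+48N$ digits are random. Then, with probability at least $1-2^{-N}$, every exact posterior determines all evidence that is not d-separated from the hypothesis. We find this evidence with $2n+1$ inferences and polynomial additional time. The algorithm uses the fact that the posterior becomes linear in the evidence modulo a suitable power of two.

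A second algorithm runs in polynomial time on perturbed upside-down trees, with evidence in the roots and binary unobserved nodes. The precision of the posterior matters: if only an interval is given, the problem for naive Bayes classifiers remains NP-hard after perturbation.

# Chapter 1. Introduction

Suppose a Bayesian network has computed the probability that a patient has a disease, and we are shown only this probability. Can we tell which symptoms were entered? Someone who wants to explain the outcome may hope that we can, while the patient may hope that we cannot.

This question comes from the thesis of Van ter Beek [18] on abductive and contrastive explanations. The thesis proposes an algorithm that finds the evidence for which a posterior satisfies an inequality. Under the heading "Reverse Pearl's" (Section 7.4.2), it suggests a version with an equality, which would undo inference. Its algorithm has an exponential worst-case running time, and the complexity of the equality version is not discussed. We ask: **is reversing inference typically harder than inference?**

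In the worst case it is, unless P = NP. Our main result is that it typically is not, provided that the evidence nodes are binary and have no children. Here "typically" means that sufficiently many final digits of the parameters are random, while the leading digits may be chosen by an adversary. The result covers diagnostic networks with binary findings, latent trees with binary leaves, and hidden Markov models with binary observations and separate parameters for each time step. No restriction is placed on the unobserved part of the network, and the algorithm never inspects it.

Our results concern exact arithmetic. The numbers of digits that we require exceed ordinary floating-point precision, and we make no claim about floating-point implementations.

The remainder is organised as follows. Chapters 2 and 3 contain earlier work and notation. Chapter 4 defines the problems and gives their worst-case complexity. Chapter 5 proves the main result. Chapter 6 treats the upside-down trees of [18], which need a different algorithm. Chapter 7 gives an overview and possible extensions, and Chapter 8 concludes.

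# Chapter 2. Existing work

## 2.1 Recovering inputs from outputs

The closest earlier results concern outputs that are linear in the unknowns. Lagarias and Odlyzko [8] and Frieze [5] used lattice reduction to solve random subset sum instances with $n$ weights of about $n^2$ bits. Gamarnik, Kızıldağ and Zadik [6] extended this to linear regression from one sample. Song, Zadik and Bruna [16] treated a periodic function of one linear form. Nikitin and Gürsoy [13] used subset sum to recover genotypes from additive risk scores. Aggarwal et al. [1] recovered labels from one log-loss score, with probabilities chosen by the attacker.

A naive Bayes classifier is of this linear type, since its log-odds are a sum with one term per observation. Unobserved nodes destroy this property: the posterior becomes a quotient of two sums of products, in which all observations may interact. For hidden Markov models, inverse filtering [10] works from a whole sequence of posteriors. We know of no earlier efficient method that starts from a single posterior and allows general unobserved structure.

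## 2.2 Tools

Our perturbation model follows the idea of smoothed analysis [17]. Treating probabilities as polynomials in the parameters is standard [4]. That a product can become a sum modulo a square is familiar from Paillier's cryptosystem [14], and discrete logarithms have long been used to relate multiplicative and additive knapsacks [12]. Lemma 2.5 is a Schwartz–Zippel bound modulo a prime power; related bounds for multilinear polynomials appear in [3].

Apart from textbook facts, we use two published results.

- **Babai [2].** Given a basis of a full-rank lattice in $\mathbb Z^r$ and a target vector, one can find in polynomial time a lattice vector whose distance to the target is at most $2^{r/2}$ times the smallest possible.
- **Meek [11].** Fix a directed acyclic graph and finite state spaces with at least two states each. For almost all choices of the tables, the conditional independences are exactly those given by d-separation.

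# Chapter 3. Notation

| Symbol | Meaning |
|---|---|
| $N$ | The number of nodes. Each node has at least two states, numbered from 0. |
| $E_1,\dots,E_n$ | The evidence nodes, with $n\ge1$. All of them are observed. |
| $H$, $h$ | The hypothesis node, which is not an evidence node, and one of its states. |
| $F(\boldsymbol x)$ | The posterior $\Pr(H=h\mid E_1=x_1,\dots,E_n=x_n)$. |
| $\boldsymbol 0$, $\boldsymbol 1_i$ | The zero vector and the $i$th unit vector. |
| $Q$ | A common denominator of all conditional probability tables (CPTs), given in binary. |
| $\nu(a)$ | The exponent of 2 in the rational number $a$. For example $\nu(12/5)=2$ and $\nu(3/8)=-3$. We set $\nu(0)=\infty$. |
| $a\equiv b \pmod{2^j}$ | For rational $a,b$ and any integer $j$: $\nu(a-b)\ge j$. |

All CPT entries are positive multiples of $1/Q$. A *row* of a CPT is the distribution of a node given one assignment to its parents. The last entry of a row is determined by the others, whose numerators we call *free*. An *inference* is one exact evaluation of $F$. A fraction with an odd denominator has a well-defined integer residue modulo any power of two.

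# Chapter 4. Reverse inference

## 4.1 Defining the problems

**Definition 4.1.1. Reverse inference**
**Instance:** A Bayesian network with evidence nodes and a hypothesis, and a rational number $y$.
**Output:** An assignment $\boldsymbol e$ with $F(\boldsymbol e)=y$, or NONE if there is no such assignment.

**Definition 4.1.2. Interval reverse inference**
**Instance:** As above, with a closed interval with rational endpoints in place of $y$.
**Question:** Does $F(\boldsymbol e)$ lie in the interval for some $\boldsymbol e$?

**Definition 4.1.3. Perturbed network**
Fix the graph, the state spaces, the evidence nodes and the hypothesis. A random choice of CPTs is *$\ell$-perturbed* if $2^\ell$ divides $Q$ and the residues of the free numerators modulo $2^\ell$ are independent and uniform.

Everything else about the tables is arbitrary, and may even depend on these residues. For example, take any network with positive entries. Round its free entries to $b$ binary or decimal places, and replace the last $\ell$ places by random digits. For large $b$ this gives an $\ell$-perturbed network as close to the original as we like. Our algorithms receive $\ell$ as part of their input.

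## 4.2 NP-hardness

The following reductions are routine. They show that we cannot drop either the perturbation or the precision.

**Theorem 1.**

(a) Deciding whether reverse inference has a solution is NP-complete for binary naive Bayes classifiers, and for binary upside-down trees (Assumption 2).

(b) Interval reverse inference is NP-hard for binary naive Bayes classifiers. For any polynomially bounded $\ell$, this remains true if $2^\ell\mid Q$ and the last $\ell$ bits of every free numerator are changed arbitrarily after the reduction.

*Proof.*

**Transformation:** Subset Product and Subset Sum ask whether some of the positive integers $a_1,\dots,a_n$ have product $T$ or sum $T$, respectively. Both are NP-complete [7].

For Subset Product, give $H$ a uniform prior and children $E_i$ with
$$\Pr(E_i=1\mid H=h)=\frac{a_i}{a_i+1},\qquad \Pr(E_i=1\mid H\neq h)=\frac12 .$$
Let $\Pi=T\prod_i(a_i+1)$ and $Q=2^\ell\cdot20(n+1)\Pi^2$.

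For Subset Sum, take a chain $Z_0\to\dots\to Z_n=H$ with $Z_0$ uniform and $h=1$. Add arcs $E_i\to Z_i$ from uniform roots, and set
$$\Pr(Z_i=1\mid Z_{i-1}=z,\ E_i=x_i)=\frac18+\frac z2+\frac{a_ix_i}{2^{i+2}\sum_j a_j}.$$

**Polynomial:** All numbers have polynomial length. Inference in both networks takes polynomial time, so the problems are in NP.

**Correctness:** In the first network the odds $F/(1-F)$ equal $\gamma\prod_i a_i^{x_i}$, where $\gamma=\prod_i 2/(a_i+1)$. In the second, $F$ is a non-constant affine function of $\sum_i a_ix_i$. This proves (a).

For (b), every entry of the first network is at least $1/\Pi$. Changing the last $\ell$ bits therefore multiplies it by a factor within $1\pm\eta$, where $\eta=1/(20(n+1)\Pi)$. The odds involve $2(n+1)$ entries, so their logarithm changes by at most $4(n+1)\eta=1/(5\Pi)$. Since $\prod_i a_i^{x_i}\le\Pi$, the odds change by at most $2\gamma/5$. They thus lie between $\gamma(T-\frac12)$ and $\gamma(T+\frac12)$ exactly when $\prod_i a_i^{x_i}=T$. This is an interval condition on $F$. □

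# Chapter 5. The algorithm for binary leaf evidence

## 5.1 Intuition behind the algorithm

Consider a binary node $H$ with two binary children, and let $Q=100$. Let $\Pr(H=0)=0.37$. For $H=0$ and $H=1$ respectively, let $\Pr(E_1=0\mid H)$ be $0.81$ and $0.26$, and let $\Pr(E_2=0\mid H)$ be $0.43$ and $0.72$.

| $\boldsymbol x$ | $F(\boldsymbol x)$ | Rounded | Modulo $Q^2$ |
|---|---|---|---|
| $(0,0)$ | $128871/246807$ | 0.522 | 8353 |
| $(1,0)$ | $30229/365893$ | 0.083 | 353 |
| $(0,1)$ | $170829/216693$ | 0.788 | 7753 |
| $(1,1)$ | $40071/170607$ | 0.235 | 9753 |

*Table 5.1: The posterior of $H=0$. In the last column the division is carried out modulo $10^4$.*

As a real number, the effect of $E_1$ depends on the state of $E_2$. The last column, however, is $8353+2000x_1-600x_2$ modulo $10^4$. The reason is that changing an observation replaces a numerator $t$ by $Q-t=-(t-Q)$. The sign cancels in the posterior, so the change acts as a shift of $t$ by $Q$. Any interaction between two shifts is a multiple of $Q^2$.

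A linear congruence with large random coefficients can be solved by lattice reduction. Two difficulties remain in a general network. First, the coefficient of an evidence node may itself vanish modulo $Q^2$, so we will recover the evidence in layers. Second, the coefficients are dependent random variables, and we must rule out small relations between them.

## 5.2 Assumptions

**Assumption 1.** *Every evidence node is binary and has no children.*

We call $E_i$ *relevant* if it is not d-separated from $H$ given the other evidence nodes. Let $R$ be the set of relevant indices. The other evidence nodes have no effect on $F$, so their states cannot be recovered.

**Theorem 2.** Let $s$ be a positive integer. Consider an $\ell$-perturbed network that satisfies Assumption 1, where
$$\ell\ge 8n^2+40N+8s .$$
With probability at least $1-2^{-s}$, the following hold for all rational $y$ simultaneously.

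1. Any two solutions of $F(\boldsymbol e)=y$ agree on all relevant evidence nodes.
2. Algorithm 1 solves reverse inference. It uses at most $2n+1$ inferences, and additional time polynomial in $N$, $\log Q$ and the length of $y$.

The rest of this chapter proves the theorem. Throughout, $k=\lfloor \ell/2\rfloor$, so $\nu(Q)\ge 2k$.

## 5.3 Solving one congruence

A *short relation* between residues $a_1,\dots,a_r$ modulo $2^k$ is a non-zero vector $\boldsymbol c\in\mathbb Z^r$ with all $|c_i|\le 2^{r+1}$ and $\sum_i c_ia_i\equiv0$. The next lemma is the argument of [5, 8] in the form we need.

**Lemma 2.1.** There is a polynomial-time procedure SubsetSum$(\boldsymbol a,b)$ that returns a 0/1 vector or fails. If $\boldsymbol a$ has no short relation and $b\equiv\sum_i e_ia_i\pmod{2^k}$ with $\boldsymbol e\in\{0,1\}^r$, then it returns $\boldsymbol e$.

*Proof.* Using the Hermite normal form, compute a basis of the lattice $\Lambda=\{\boldsymbol c\in\mathbb Z^r:\sum_i c_ia_i\equiv0\}$ and an integer vector $\boldsymbol z$ with $\sum_i z_ia_i\equiv b$. Apply Babai's algorithm to $\boldsymbol z$ to obtain $\boldsymbol v\in\Lambda$. Return $\boldsymbol z-\boldsymbol v$ if it is a 0/1 vector. Fail otherwise, or if $\boldsymbol z$ does not exist.

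Under the hypotheses, $\boldsymbol z-\boldsymbol e\in\Lambda$, so $\|\boldsymbol z-\boldsymbol v\|\le2^{r/2}\sqrt r$. Hence $\boldsymbol z-\boldsymbol v-\boldsymbol e$ is a vector in $\Lambda$ of length at most $(2^{r/2}+1)\sqrt r\le2^{r+1}$. It must be zero. ■

## 5.4 Rewriting the posterior

We replace every free numerator by an indeterminate, and $Q$ by an indeterminate $q$. The last numerator of a row becomes $q$ minus the sum of the others. We write $t_i(\rho)$ for the free numerator of $E_i$ given parent assignment $\rho$.

Every assignment to all nodes selects one numerator from each CPT. Let $B_{\boldsymbol x}$ be the sum of the products of these numerators, over all assignments that extend $\boldsymbol x$. Let $A_{\boldsymbol x}$ be the part of this sum with $H=h$. Both are homogeneous integer polynomials of degree $N$, and substituting the actual numbers gives $F(\boldsymbol x)=A_{\boldsymbol x}/B_{\boldsymbol x}$. We use the same symbol for a polynomial and its value, and abbreviate $A=A_{\boldsymbol 0}$ and $B=B_{\boldsymbol 0}$.

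Let $\sigma_i$ be the substitution $t_i(\rho)\mapsto t_i(\rho)-q$, applied for all $\rho$ at once. These substitutions commute. Let $\sigma_{\boldsymbol x}$ be the composition of the $\sigma_i$ with $x_i=1$. Finally, define
$$G_i=B\cdot\sigma_iA-A\cdot\sigma_iB .$$

**Lemma 2.2.** If $x_i=0$, then
$$F(\boldsymbol x+\boldsymbol 1_i)-F(\boldsymbol x)=\frac{\sigma_{\boldsymbol x}G_i}{(\sigma_{\boldsymbol x}B)(\sigma_{\boldsymbol x+\boldsymbol 1_i}B)}. \tag{5.1}$$

*Proof.* Since $E_i$ has no children, its state affects only its own factor in each product. This factor is $t_i(\rho)$ for state 0, and $q-t_i(\rho)=-\sigma_it_i(\rho)$ for state 1. So $A_{\boldsymbol x}=\pm\sigma_{\boldsymbol x}A$ and $B_{\boldsymbol x}=\pm\sigma_{\boldsymbol x}B$, with the same sign. It follows that $F(\boldsymbol x)=\sigma_{\boldsymbol x}A/\sigma_{\boldsymbol x}B$. Subtracting two such fractions gives (5.1). ■

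**Lemma 2.3.** The polynomial $G_i$ is non-zero if and only if $i\in R$.

*Proof.* Equation (5.1) also holds for real positive tables, with $q=1$. If $i\notin R$, then $F(\boldsymbol 1_i)=F(\boldsymbol 0)$ for all such tables. So $G_i$ with $q=1$ vanishes on an open set. Since $G_i$ is homogeneous, it is zero.

Conversely, suppose $G_i=0$. By (5.1), $F$ does not depend on $x_i$ for any positive tables. By renaming the states of $H$, the same holds for every state in place of $h$. So $H$ and $E_i$ are independent given the other evidence nodes for all positive tables. Meek's theorem gives $i\notin R$. ■

We now remove the largest possible powers of $q$. Write
$$B=q^{d_0}B^*,\qquad G_i=q^{d_i}G_i^*\quad(i\in R),$$
where $q$ divides neither $B^*$ nor $G_i^*$. Let $\beta$ and $g_i$ be the non-zero polynomials obtained from $B^*$ and $G^*_i$ by setting $q=0$. We call $d_i$ the *layer* of $E_i$.

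**Lemma 2.4.** No two of the polynomials $g_i$ have a monomial in common. Moreover, $\beta$ and every $g_i$ have degree at most 2 in each variable, total degree at most $2N$, and coefficients of absolute value at most $2^{3N+1}$.

*Proof.* Every monomial of $A$ or $B$ contains at most one variable from each CPT. It contains exactly one from each evidence CPT, because all evidence nodes are in state 0. Let $A'$ and $B'$ result from $A$ and $B$ by setting all $t_i(\rho)$ to 1. Then $\sigma_iA=A-qA'$ and $\sigma_iB=B-qB'$, so
$$G_i=q\,(AB'-A'B).$$
Every monomial of $G_i$ therefore has degree exactly 1 in the variables of $E_i$, and degree exactly 2 in those of each other evidence node. This proves the first claim. The degree bounds follow as well.

Next, fix a monomial of $A$, $B$, $A'$ or $B'$. An assignment to all nodes contributes $0$ or $\pm1$ to its coefficient. It can contribute only if each unobserved node is in its last state, or in the state to which its variable in the monomial belongs. So the coefficient has absolute value at most $2^N$.

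In $AB'$ or $A'B$, a monomial can be split over the two factors in at most $2^N$ ways. There are at most two ways for each CPT, and homogeneity then fixes the powers of $q$. The coefficients of $G_i$ are thus bounded by $2\cdot2^N\cdot4^N$. ■

## 5.5 Generic networks

**Definition 5.5.1. Generic network**
A network with $\nu(Q)\ge2k$ is *generic* if $\nu(\beta)<k$, and
$$\nu\Big(\sum_{i\in R}c_ig_i\Big)<k$$
for every non-zero integer vector $\boldsymbol c$ with all $|c_i|\le2^{n+1}$.

In particular, a generic network has $0\le\nu(g_i)<k$ for all $i\in R$. We first show that perturbed networks are very likely to be generic.

**Lemma 2.5.** Let $P$ be a non-zero integer polynomial with degree at most 2 in each variable, total degree at most $D$, and coefficients of absolute value at most $2^L$. If its variables are independent and uniform modulo $2^k$, then $P\equiv0\pmod{2^k}$ with probability at most $2^{(L+2D-k)/4}$.

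*Proof.* We may let the variables be uniform 2-adic integers, that is, numbers with infinitely many random bits. We extend $\nu$ to the algebraic closure of the 2-adic numbers.

Fix $\alpha$ in this closure and an integer $j\ge1$. All 2-adic integers $t$ with $\nu(t-\alpha)>j-1$ are congruent modulo $2^j$, so this event has probability at most $2^{-j}$. Hence
$$\mathbb E\big[2^{\nu(t-\alpha)/2}\big]\le\sum_{j\ge0}2^{-j-1}2^{j/2}<2. \tag{5.2}$$
Let $p(t)$ have degree $d\le2$ and leading coefficient $a\ne0$. Splitting $p$ into linear factors and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\big[2^{\nu(p(t))/4}\big]\le2^{\nu(a)/4+d/2}.$$

Now view $P$ as a polynomial of degree $d$ in its first variable, and condition on the other variables. The last bound applies, and is trivially true when the leading coefficient evaluates to zero. This leading coefficient is a non-zero polynomial of total degree at most $D-d$, whose coefficients are among those of $P$. A non-zero constant of this kind has $\nu\le L$. By induction on the number of variables,
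$$\mathbb E\big[2^{\nu(P)/4}\big]\le2^{L/4+D/2}.$$
Markov's inequality completes the proof. ■

**Lemma 2.6.** Under the hypotheses of Theorem 2, the network is generic with probability at least $1-2^{-s}$.

*Proof.* Definition 5.5.1 concerns at most $(2^{n+2}+1)^n\le2^{n^2+3n}$ polynomials, including $\beta$. By Lemma 2.4 each is non-zero, and satisfies the hypotheses of Lemma 2.5 with $D=2N$ and $L=3N+n+2$. The probability of failure is therefore at most
$$2^{\,n^2+3n+(7N+n+2-k)/4}.$$
Since $k\ge4n^2+20N+4s$ and $n\le N-1$, the exponent is at most $(13n+2-13N)/4-s<-s$. ■

In a generic network, the lowest $k$ significant bits of the effect of an evidence node do not depend on the other evidence.

**Lemma 2.7.** In a generic network, let $u_i=Q^{d_i-2d_0}g_i/\beta^2$ for $i\in R$. For every $\boldsymbol x$ with $x_i=0$,
$$F(\boldsymbol x+\boldsymbol 1_i)-F(\boldsymbol x)\equiv u_i\pmod{2^{\nu(u_i)+k}} .$$

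*Proof.* Every $\sigma_{\boldsymbol x}$ fixes $q$. So by (5.1), the left-hand side divided by $u_i$ equals
$$\frac{\sigma_{\boldsymbol x}G_i^*}{g_i}\cdot\frac{\beta}{\sigma_{\boldsymbol x}B^*}\cdot\frac{\beta}{\sigma_{\boldsymbol x+\boldsymbol 1_i}B^*}.$$
Every $\sigma_{\boldsymbol x}$ is also the identity modulo $q$. Hence the integers $\sigma_{\boldsymbol x}G_i^*$ and $g_i$ differ by a multiple of $Q$. Since $\nu(g_i)<k$ and $\nu(Q)\ge2k$, their quotient is congruent to 1 modulo $2^k$. The same argument applies to $\sigma_{\boldsymbol x}B^*/\beta$ and $\sigma_{\boldsymbol x+\boldsymbol 1_i}B^*/\beta$. The rationals congruent to 1 modulo $2^k$ form a multiplicative group, which proves the lemma. ■

## 5.6 Pseudocode

The algorithm does not compute any of the polynomials above. It recognises the layers from the powers of two in the observed effects $w_i$.

**Algorithm 1** Reverse_inference($y$)

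```
 1: x = 0;  p = F(0)
 2: for i = 1, ..., n do  w_i = F(1_i) − p
 3: I = { i : w_i ≠ 0 }
 4: while I ≠ ∅ do
 5:     m = min { ν(w_i) : i ∈ I }
 6:     J = { i ∈ I : ν(w_i) < m + k }
 7:     if ν(y − p) < m then return NONE
 8:     z = SubsetSum( (w_i / 2^m for i ∈ J), (y − p) / 2^m )
 9:     if SubsetSum failed then return NONE
10:     set x_i = z_i for all i ∈ J
11:     I = I \ J;  p = F(x)
12: end while
13: if p = y then return x else return NONE
```

## 5.7 Correctness

**Lemma 2.8.** Suppose the network is generic, $F(\boldsymbol e)=y$, and $e_i=0$ for all $i\notin R$. Then Algorithm 1 returns $\boldsymbol e$.

*Proof.* For $i\notin R$ we have $w_i=0$. For $i\in R$, Lemma 2.7 gives $\nu(w_i)=\nu(u_i)<\infty$. So line 3 computes $I=R$. We show that the loop maintains the following invariant: $x_i=0$ for $i\in I$, and $x_i=e_i$ for $i\notin I$.

**The congruence holds.** Every $i\in I$ has $\nu(u_i)\ge m$. By Lemma 2.7, changing coordinate $i$ of any assignment from 0 to 1 changes $F$ by $u_i\equiv w_i$ modulo $2^{m+k}$. We can move from $\boldsymbol x$ to $\boldsymbol e$ by such changes, so
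$$y-F(\boldsymbol x)\equiv\sum_{i\in I}e_iw_i\equiv\sum_{i\in J}e_iw_i\pmod{2^{m+k}} .$$
In particular, line 7 does not return. After division by $2^m$, the restriction of $\boldsymbol e$ to $J$ solves the congruence of line 8.

**The set $J$ lies in one layer.** If $d_i>d_j$, then
$$\nu(u_i)-\nu(u_j)\ge\nu(Q)-\nu(g_j)>k .$$
Within $J$ these values differ by less than $k$. So all members of $J$ have the same layer $d$.

**There is no short relation.** Let $\mu=\nu(Q^{d-2d_0}/\beta^2)$. Since the $g_i$ are integers, $\mu\le m$. Let $\boldsymbol c\in\mathbb Z^J$ be non-zero, with all $|c_i|\le2^{|J|+1}$. Because the network is generic,
$$\nu\Big(\sum_{i\in J}c_iu_i\Big)=\mu+\nu\Big(\sum_{i\in J}c_ig_i\Big)<m+k .$$
As $w_i\equiv u_i\pmod{2^{m+k}}$, it follows that $\sum_{i\in J}c_iw_i/2^m\not\equiv0\pmod{2^k}$.

By Lemma 2.1, line 8 returns the restriction of $\boldsymbol e$ to $J$, which preserves the invariant. Since $J$ is never empty, the loop ends, and then $\boldsymbol x=\boldsymbol e$. ■

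## 5.8 Running time

*Proof of Theorem 2.* By Lemma 2.6 it suffices to consider a generic network. This property does not involve $y$.

If there is no solution, line 13 ensures that the answer is NONE. Otherwise, take any solution and set its irrelevant coordinates to 0. By Lemma 2.8 the algorithm returns the resulting solution. Since its output does not depend on which solution we took, all solutions agree on $R$.

Lines 1 and 2 use $n+1$ inferences. The loop runs at most $n$ times and uses one inference each time. Every posterior has a denominator of at most $Q^N$, and $k\le\log_2Q$. The remaining work is therefore polynomial. □

Exact inference takes polynomial time for singly connected networks, and for networks whose moralised graph has bounded treewidth [9]. On these networks the whole of Algorithm 1 runs in polynomial time.

# Chapter 6. The algorithm for upside-down trees

The algorithm of [18] is first developed for trees whose arcs point towards the hypothesis. There an observation selects a different row of a CPT, so Lemma 2.2 does not apply. We will see that the numerator of the posterior instead becomes a product modulo $Q$.

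## 6.1 Assumptions

**Assumption 2.** *The node $H$ has no children and every other node has exactly one child. Evidence nodes have no parents, and may have any number of states. All other nodes are binary.*

Consider the pairs $(V,\rho)$, where $V$ is an unobserved node and $\rho$ is an assignment to its evidence parents. If $V$ has no evidence parents, $\rho$ is the empty assignment. Let $M$ be the number of these pairs. It is at most the total number of CPT rows.

**Theorem 3.** Let $s$ be a positive integer. Consider an $\ell$-perturbed network that satisfies Assumption 2, where
$$\ell\ge2M^2+8M+4s+4 .$$
With probability at least $1-2^{-s}$, the function $F$ is injective and the algorithm of Section 6.2 solves reverse inference for every $y$ in polynomial time.

## 6.2 The backbone of the algorithm

Again let $k=\lfloor\ell/2\rfloor$. We may assume $h=0$, by replacing $y$ with $1-y$ if necessary.

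Let $t_V(\boldsymbol z,\rho)$ be the numerator of state 0 of $V$, given states $\boldsymbol z\in\{0,1\}^r$ of its unobserved parents and $\rho$ of its evidence parents. Define
$$a_{V,\rho}=\sum_{\boldsymbol z}(-1)^{z_1+\dots+z_r}\,t_V(\boldsymbol z,\rho).$$
We write $\boldsymbol e_V$ for the restriction of $\boldsymbol e$ to the evidence parents of $V$.

**Lemma 3.1.** The number $Q^{N-n}F(\boldsymbol e)$ is an integer. It is congruent modulo $Q$ to the product of $a_{V,\boldsymbol e_V}$ over all unobserved nodes $V$.

*Proof.* Let $N_V$ count $V$ and its unobserved ancestors, and let $X_V=Q^{N_V}\Pr(V=0\mid\boldsymbol e)$. The unobserved parents $W_1,\dots,W_r$ of $V$ have disjoint sets of ancestors and no observed descendants. They are therefore independent given $\boldsymbol e$, and
$$X_V=\sum_{\boldsymbol z}t_V(\boldsymbol z,\boldsymbol e_V)\prod_{j:z_j=0}X_{W_j}\prod_{j:z_j=1}\big(Q^{N_{W_j}}-X_{W_j}\big).$$
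By induction, $X_V$ is an integer and $X_V\equiv a_{V,\boldsymbol e_V}\prod_jX_{W_j}\pmod Q$. Unfolding this from $H$, where $N_H=N-n$, gives the result. ■

Every odd residue modulo $2^{k+2}$ can be written as $\pm5^\lambda$, with $\lambda$ unique modulo $2^k$. The exponent can be computed bit by bit in polynomial time [15]. For $a\ne0$, let $\lambda(a)$ be this exponent for the odd part $a/2^{\nu(a)}$. Then $\lambda(ab)\equiv\lambda(a)+\lambda(b)\pmod{2^k}$.

The algorithm has three steps, and answers NONE if any of them fails.

1. Check that $X=Q^{N-n}y$ is a positive integer and that all $a_{V,\rho}$ are non-zero.
2. Run SubsetSum with the $M$ weights $\lambda(a_{V,\rho})$ and target $\lambda(X)$.
3. Check that exactly one pair $(V,\rho)$ is selected for each $V$. Combine these into an assignment $\boldsymbol e$, and return it if $F(\boldsymbol e)=y$.

## 6.3 Correctness and running time

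**Lemma 3.2.** With probability at least $1-2^{-s}$, both of the following hold:

(i) $\sum_{V,\rho}\nu(a_{V,\rho})\le k-2$;

(ii) the residues $\lambda(a_{V,\rho})$ have no short relation.

*Proof.* The $a_{V,\rho}$ are signed sums over disjoint, non-empty sets of free numerators. They are thus independent and uniform modulo $2^{2k}$. Whether both conditions hold depends only on these residues. We may therefore compute the probability for independent uniform 2-adic integers.

By (5.2) and Markov's inequality, (i) fails with probability at most $2^{M-(k-1)/2}$.

The odd parts are independent uniform units, so the $\lambda(a_{V,\rho})$ are independent and uniform modulo $2^k$. A non-zero vector with entries bounded by $2^{M+1}$ has an entry $c$ with $\nu(c)\le M+1$. It is therefore a relation with probability at most $2^{M+1-k}$. There are at most $2^{M^2+3M}$ such vectors, so (ii) fails with probability at most $2^{M^2+4M+1-k}$.

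Since $k\ge M^2+4M+2s+2$, each failure probability is at most $2^{-s-1}$. ■

*Proof of Theorem 3.* Assume (i) and (ii), and suppose $F(\boldsymbol e)=y$. Let $P=\prod_Va_{V,\boldsymbol e_V}$. We have $\nu(P)\le k-2$ by (i), and $X\equiv P\pmod{2^{2k}}$ by Lemma 3.1. So $\nu(X)=\nu(P)$, and the odd parts of $X$ and $P$ agree modulo $2^{k+2}$. Hence
$$\lambda(X)\equiv\sum_V\lambda(a_{V,\boldsymbol e_V})\pmod{2^k}.$$
By (ii) and Lemma 2.1, step 2 selects exactly the pairs $(V,\boldsymbol e_V)$. Every evidence node is a parent of exactly one unobserved node, so step 3 returns $\boldsymbol e$. This also shows that the solution is unique.

If there is no solution, the final check rejects any candidate. The network is singly connected, so all steps take polynomial time. □

# Chapter 7. Discussion

## 7.1 An overview of complexities

| Networks | Exact, worst case | Exact, perturbed | Interval, perturbed |
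|---|---|---|---|
| Assumption 1, bounded treewidth | NP-complete | Polynomial | NP-hard |
| Assumption 1, any graph | NP-hard | $2n+1$ inferences and polynomial time | NP-hard |
| Assumption 2 | NP-complete | Polynomial | Not discussed |

*Table 7.1: The middle column holds with high probability, for $\ell$ as in Theorems 2 and 3. The last column is meant as in Theorem 1(b).*

## 7.2 Possible extensions

### 7.2.1 Alterations

**Very narrow intervals.** An interval of length less than $Q^{-2N}$ contains at most one fraction with denominator at most $Q^N$. Continued fractions find it in polynomial time. Theorems 2 and 3 therefore also solve interval reverse inference for such intervals.

**Fewer random digits.** The quadratic term in Theorem 2 is needed only for lattice reduction. If line 8 uses exhaustive search, it suffices to require $|c_i|\le1$ in Definition 5.5.1. The bound in Lemma 2.6 then becomes $3^n2^{(7N+1-k)/4}$. So $\ell\ge30N+8s$ already gives uniqueness and $2n+1$ inferences, with an additional factor $2^n$ in the remaining time.

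### 7.2.2 Suggestions

**Other evidence.** We have no corresponding result for childless evidence nodes with three or more states, or for evidence nodes with children in general graphs. In particular, our theorems do not cover all networks in Section 7.2 of [18], which may mix evidence in roots and in leaves.

**Shared parameters.** Lemma 2.4 uses that different nodes have different parameters. Some such condition is needed: in a naive Bayes classifier with identical binary tables, the posterior reveals at most the number of positive observations. Hidden Markov models with shared tables remain open.

# Chapter 8. Conclusion

We asked whether reversing inference is typically harder than inference. In Chapter 4 we saw that it is NP-hard on networks where inference is easy, and that perturbation does not help when the posterior is known only up to an interval. In Chapter 5 we proved that the situation changes for exact posteriors, binary evidence nodes without children, and sufficiently many random final digits. With high probability, one posterior then determines all relevant evidence, and $2n+1$ inferences with polynomial additional time recover it, whatever the unobserved part of the network looks like. Chapter 6 gave a polynomial-time algorithm for perturbed upside-down trees with binary unobserved nodes. Both algorithms rely on the two numerators in a binary row being each other's negatives modulo the common denominator.
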